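\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hC}{\widehat{\mathbb{C}}}
\newcommand{\hR}{\widehat{\mathbb{R}}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\Large\bf Exactly solvable chaos on the real line: a classification of
rational random-number generators with closed-form densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
{\bf Chaos-based Monte Carlo integration needs a formula for the invariant
density of its generator. We determine all real rational maps of one variable,
of degree at least two, that have an invariant probability density in closed
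form. Here closed form means that the line is cut into finitely many intervals,
on each of which the density is analytic and satisfies an algebraic
differential equation, linear or not, of any order. Up to a real M\"obius
change of variable, such a density is the Cauchy density, the arcsine density,
or a step function times the flat metric of a Latt\`es map. In particular, the
logistic map $ax(1-x)$, $0<a\le4$, has a closed-form invariant density only for
$a=4$, and no real rational map of degree at least two preserves a Gaussian
law. The proof rests on an independence theorem. If a rational map $f$ of
degree at least two is not a power, Chebyshev or Latt\`es map, and if $y$ and
$z$ satisfy algebraic differential equations, then $y(x)$ and $z(f^n(x))$
generate algebraically independent differential extensions of $\C(x)$ for all
large $n$.}

\section{Introduction}
An ergodic map with invariant density $\rho$ computes $\int A(x)\,dx$ as the
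time average of $A/\rho$. Umeno \cite{umeno} showed that the error of this
computation depends on the map and not only on $\rho$, and that a well-chosen
map can reduce the mean square error from $O(1/N)$ to $O(1/N^2)$. He also
pointed out the limitation of the method: one must know $\rho$ explicitly. His
generators have the arcsine density, an elliptic density, or, after a change of
variable, the Cauchy density. One would like to know the whole supply of maps
from which a generator can be chosen.

Examples have been collected for a long time. They include the map of Ulam and
von Neumann \cite{ulam}, the Chebyshev maps \cite{adler}, maps obtained from
elliptic functions \cite{katsura,umeno97}, maps preserving Cauchy laws
\cite{letac,aaronson}, and the families of Ref.~\cite{jafar}. It was proposed
in Ref.~\cite{umeno97b} that addition theorems of elliptic functions account
for all rational maps of an interval with an explicit nonuniform density. On
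the other hand, invariant densities exist in abundance. The logistic map has
one for a set of parameters of positive measure \cite{jakobson}. We know of no
earlier classification, even for densities that are algebraic functions.

The closest results concern other functions attached to a rational map $f$.
Ritt \cite{ritt} and Becker and Bergweiler \cite{becker} determined when the
local conjugacies of $f$ satisfy an algebraic differential equation. Di Vizio,
Fernandes and Mishna \cite{divizio} treated the equation $y\circ f=ay+b$. These
equations relate the values of a function at two points. The equation for an
invariant density is a sum over several inverse branches, and only the real
branches take part in it.

In this paper we classify the rational generators on the line whose density is
piecewise analytic and differentially algebraic. This class of functions
contains the elementary, Bessel, hypergeometric, elliptic and Painlev\'e
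functions, and it is closed under integration, composition and inversion. The
result is that nothing occurs beyond the Cauchy, arcsine and Latt\`es
densities. The main step is to show that an algebraic relation between
$y(t_0)$ and $y(t_1),\dots,y(t_m)$, where $y$ solves a fixed differential
equation, limits how much more ramified $t_0$ can be than the other $t_i$. The
inverse branches of $f^n$ exceed this limit unless $f$ is a power, Chebyshev or
Latt\`es map.

Section 2 states the classification. Section 3 gives the condition for
algebraic dependence, and Section 4 derives the independence theorem from it.
In Section 5 a closed-form distribution function is reduced to an iterated
integral, and in Section 6 this is shown to force a real Julia set. Section 7
finds the densities, and Section 8 is a summary. Three lemmas are proved in
Appendices A--C.

\section{Generators with Closed-Form Densities}
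Let $f$ be a rational map of degree $p\ge2$, with iterates $f^n$ and Julia set
$J\subset\hC$. We call $f$ {\it special} if it is a Latt\`es map or is
M\"obius conjugate to $x^{\pm p}$ or to $\pm T_p$, where $T_p$ is the Chebyshev
polynomial. A Latt\`es map is a finite quotient of an affine map of a complex
torus. The quotient map has three or four critical values $a$, with
ramification indices $\nu(a)$. The flat metric of the torus descends to a
multiple of
\begin{equation}\label{eq:flat}
 \lambda_f(x)|dx|,\qquad \lambda_f(x)=\prod_{a\ne\infty}|x-a|^{1/\nu(a)-1},
\end{equation}
and $f$ multiplies lengths in this metric by $\sqrt p$ \cite{lattes}.

A function $y$ is {\it differentially algebraic} if
$P(x,y,y',\dots,y^{(r)})=0$ for some nonzero polynomial $P$ over $\C$. A
probability density $\rho$ on $\hR=\R\cup\{\infty\}$ has {\it closed form} if,
after finitely many points are removed, it agrees almost everywhere on each
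remaining interval with a real-analytic, differentially algebraic function. It
may be unbounded, and it may vanish on some of the intervals. Ergodicity is not
assumed.

\begin{theorem}[Classification]\label{th:main}
Let $f\in\R(x)$ have degree $p\ge2$ and preserve a probability measure
$\rho(x)dx$ whose density has closed form. Then one of the following holds.
\begin{enumerate}
\item[(i)] $J=\hR$, and after a real affine change of variable
$\rho(x)=\dfrac1{\pi(1+x^2)}$.
\item[(ii)] $J$ is an interval of $\hR$, and after a real M\"obius change of
variable $J=[-1,1]$ and $\rho(x)=\dfrac1{\pi\sqrt{1-x^2}}$ on $J$.
\item[(iii)] $f$ is a Latt\`es map, and $\rho/\lambda_f$ is constant on each
component of the complement in $\hR$ of the postcritical set.
\end{enumerate}
In cases (i) and (ii) the map has an attracting cycle. Conversely, every real
Latt\`es map has a density as in (iii). Every $f\in\R(x)$ of degree at least
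two with an attracting cycle, whose Julia set is $\hR$ or an interval of $\hR$,
has a density as in (i) or (ii).
\end{theorem}

Table 1 lists the maps. The proof of the theorem occupies the rest of the
paper.

\begin{corollary}\label{cor:poly}
A real polynomial of degree $p\ge2$ has a closed-form invariant probability
density if and only if it is conjugate to $\pm T_p$ by a real affine map. For
$ax(1-x)$ with $0<a\le4$ this happens only at $a=4$. No real rational map of
degree at least two preserves a Gaussian, exponential or uniform law.
\end{corollary}

Indeed, a polynomial has an attracting fixed point at $\infty$, so only case
(ii) can occur. A polynomial with Julia set $[-1,1]$ is $\pm T_p$
\cite{milnor}. The last assertion holds because the densities in Theorem
\ref{th:main} are piecewise algebraic and are nonconstant on every interval
where they are positive.

\section{Condition for Algebraic Dependence}
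Let $K$ be an algebraic closure of $\C(x)$, with the derivation $d/dx$, and put
$\Gamma=\Gal(K/\C(x))$. We work in an algebraically closed differential
extension $\mathcal U$ of $K$. It may contain new constants, and we enlarge it
when necessary. Any two differential extensions of a differential field of
characteristic zero embed over it in a common one. For nonconstant $t\in K$ we
write $d/dt=(dt/dx)^{-1}d/dx$.

A {\it type} is a differential field $E\supset\C(x)$ that is finitely generated
as a field over $\C$ and has constant field $\C$. A differentially algebraic
meromorphic function generates a type, together with $x$ and its derivatives. A
{\it copy of $E$ over $t$} is the image of a $\C$-embedding $E\to\mathcal U$
that sends $x$ to $t$ and $d/dx$ to $d/dt$. Thus, if $y(x)$ generates $E$, then
$y(t(x))$ generates a copy over $t$. Subfields of $\mathcal U$ are
{\it independent} if their composita with $K$ are algebraically disjoint over
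$K$. Otherwise they are {\it dependent}.

\begin{theorem}[Dependence Condition]\label{th:dep}
For every type $E$ there are a finite set $\Sigma\subset\hC$ containing
$\infty$ and a constant $\kappa$ with the following property. Let $X$ be a
compact Riemann surface with $\C(X)\subset K$, let $s,t_0,\dots,t_m\in\C(X)$ be
nonconstant, and let $E_i$ be a copy of $E$ over $t_i$. Let
$\mathcal P\subset X$ be a finite set such that, at each $P\in\mathcal P$,
\begin{enumerate}
\item[(a)] $t_i(P)\notin\Sigma$ for $0\le i\le m$;
\item[(b)] $s(P)=0$, and $t_1,\dots,t_m$ are power series in $s$.
\end{enumerate}
If $E_0$ and the compositum $E_1\cdots E_m$ are dependent, then
\begin{equation}\label{eq:dep}
 \sum_{P\in\mathcal P}\ord_P\frac{ds}{dt_0}\le\kappa\deg t_0 .
\end{equation}
\end{theorem}

For a nonlinear equation the solutions have movable singularities, and a
relation might force one copy to be singular where another is regular. We first
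show that all copies can be made regular together.

A {\it chart} is an algebraically closed differential field $C\supset K$ with a
finite transcendence basis $u=(u_j)$ over $K$. Let $C_0$ be the algebraic
closure of $\C(u)$ in $C$, so that $C$ is an algebraic closure of $C_0(x)$. A
{\it place} of the chart is a nontrivial valuation of $C$ that is trivial on
$C_0$. The field $K$ is a chart with empty basis, and its places extend to
places of any chart. We say that $(C,u)$ is {\it adapted} to a place $\omega$
of $K$ if
\begin{equation}\label{eq:adapted}
 v\Bigl(s\frac{du_j}{ds}\Bigr)>0
\end{equation}
for every $j$ and {\it every} place $v$ of the chart above $\omega$. Here $s$
is any nonzero element of $K$ vanishing at $\omega$. Another choice multiplies
$s\,d/ds$ by a unit. One may think of the $u_j$ as the initial values of a
generic solution.

\begin{lemma}[Fixed singularities]\label{lem:fixed}
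Let $E$ be a type and $0\ne\phi\in E$. There is a finite set
$\Sigma\subset\hC$ with the following property. If a chart adapted to $\omega$
contains a copy of $E$ over $t$, and $t(\omega)\notin\Sigma$, then the copy of
$\phi$ is a unit at every place of the chart above $\omega$.
\end{lemma}

\begin{lemma}[Common chart]\label{lem:chart}
Let $E$ be a type. There is a finite set $\Sigma\subset\hC$ with the following
property. Let $(C,u)$ be adapted to all places in a set $\Pi$, and let a copy
of $E$ over $t$ be given, where $t(\omega)\notin\Sigma$ for all
$\omega\in\Pi$. Then $C$ and this copy lie in a chart adapted to all places in
$\Pi$, whose basis contains $u$. If $C=K$, the new basis can be taken to be the
image of a fixed transcendence basis of the algebraic closure $\overline E$
over $K$.
\end{lemma}

These lemmas are proved in Appendices A and B. We now prove Theorem
\ref{th:dep}. The auxiliary construction is of the kind used in the
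Schneider--Lang method \cite{lang} and in algebraicity criteria for leaves of
foliations \cite{bost}.

Choose generators $g=(g_l)$ of the field $E$ over $\C$, including $x$, such
that each $g_l'$ is a polynomial in $g$ of degree at most $c+1$, with $c\ge1$.
This is achieved by adjoining the inverse of a common denominator. Take
$\Sigma$ large enough for Lemma \ref{lem:chart}, and for Lemma \ref{lem:fixed}
applied to each $g_l$. Let $g^i$ be the copy of $g$ in $E_i$, and put
\[
 R_0=\C[g^0],\qquad R_1=\C[g^1,\dots,g^m].
\]
Starting from $K$, apply Lemma \ref{lem:chart} to $E_0,\dots,E_m$ in this
order. We obtain a chart $C$ containing all the copies, in which all the $g^i$
are integral at every place above $\mathcal P$.

For a finite tuple $a$ in $C$, take a smooth projective curve over $C_0$ on
which $a$ and $t_0$ are rational functions. Let $h(a)$ be the degree of the
least common polar divisor of the entries of $a$, divided by the degree of
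$t_0$. This does not depend on the curve and is unchanged by extension of
$C_0$. By the last assertion of Lemma \ref{lem:chart}, $h(g^0)$ depends only on
$E$.

Let $\alpha,\beta,\gamma$ be the transcendence degrees over $\C$ of $R_0$,
$R_1$ and $R_0R_1$. Dependence means that $\alpha+\beta\ge\gamma+2$. For a
tensor $\sum_j a_j\otimes b_j\in R_0\otimes_\C R_1$ put
\[
 \Lambda_i=\sum_j\frac{d^ia_j}{dt_0^i}\,b_j .
\]
The tensors whose factors have degree at most $\delta$ in the generators form a
space of dimension at least a positive constant times $\delta^{\gamma+2}$. The
element $\Lambda_i$ has degree at most $2\delta+ci$ in the generators of
$R_0R_1$. Hence, for $N\ge\delta$, the equations
$\Lambda_0=\dots=\Lambda_{N-1}=0$ impose $O(N^{\gamma+1})$ linear conditions
over $\C$. They therefore have nonzero solutions with $N/\delta$ arbitrarily
large.

Write such a solution with the $a_j$ linearly independent over $\C$. Their
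Wronskian is nonzero, because $E_0$ has constant field $\C$. So not all
$\Lambda_i$ vanish, and after increasing $N$ we have $\Lambda_N\ne0$. This
element has degree at most $\delta+cN$ in $g^0$ and at most $\delta$ in the
other generators. Thus
\begin{equation}\label{eq:upper}
 h(\Lambda_N)\le(\delta+cN)\,h(g^0)+\delta\,h(g^1,\dots,g^m).
\end{equation}

By the chain rule, $\sum_j(d^ia_j/ds^i)b_j$ vanishes for $i<N$ and equals
$(dt_0/ds)^N\Lambda_N$ for $i=N$. Differentiating the vanishing sums moves the
derivatives from the $a_j$ to the $b_j$, and gives
\begin{equation}\label{eq:swap}
 \Lambda_N=\Bigl(-\frac{ds}{dt_0}\Bigr)^{N}\sum_j a_j\frac{d^Nb_j}{ds^N}.
\end{equation}
The last sum is a polynomial in the $g^i$ and in the derivatives of
$t_1,\dots,t_m$ with respect to $s$. By (b) it is integral at every place above
$\mathcal P$. A nonzero function has as many poles as zeros, so
\begin{equation}\label{eq:lower}
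 h(\Lambda_N)\ge\frac N{\deg t_0}\sum_{P\in\mathcal P}\ord_P\frac{ds}{dt_0}.
\end{equation}
Compare Eqs.~(\ref{eq:upper}) and (\ref{eq:lower}) and let
$N/\delta\to\infty$. This proves Eq.~(\ref{eq:dep}) with
$\kappa=c\,h(g^0)$. \qed

\section{Dynamical Independence}
In this section $f$ may have complex coefficients.

\begin{theorem}[Independence]\label{th:ind}
Let $f$ be a rational map of degree $p\ge2$ that is not special, and let $E,E'$
be types. There is $n_0$ such that, if $n\ge n_0$ and $\tau\in K$ satisfies
$f^n(\tau)=x$, then every copy of $E$ over $\tau$ is independent of every copy
of $E'$ over $x$.
\end{theorem}

We need inverse branches with unequal ramification. A {\it ray} is a sequence
$\xi=(\xi_n)_{n\ge0}$ in $K$ with $\xi_0=x$ and $f(\xi_{n+1})=\xi_n$. Since
$[\C(\xi_n):\C(x)]=p^n$, the compact group $\Gamma$ acts transitively on the
rays. Let $\mu$ be the invariant probability measure on them.

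Fix a point $w\in\hC$ with infinite backward orbit and a place $\omega$ of $K$
with $x(\omega)=w$. Under $\mu$, the values $\xi_n(\omega)$ form a Markov chain
that moves from $z$ to a preimage $z'$ with probability $(\deg_{z'}f)/p$, where
$\deg_{z'}$ denotes local degree. A recurrent state would lie on a cycle
containing all its own preimages. This cycle would contain $w$, which is
excluded. So the chain almost surely leaves each finite set forever, and
\[
 e(\xi)=\lim_{n\to\infty}\deg_{\xi_n(\omega)}f^n
\]
is almost surely finite.

\begin{lemma}[Unequal ramification]\label{lem:ram}
Suppose that $f$ is not special. Let $\Gamma'$ be an open normal subgroup of
$\Gamma$ and let $r\ge1$. There are $w$ and $\omega$ as above, an integer
$q\ge1$, and rays $\xi^0,\dots,\xi^r$ in one $\Gamma'$-orbit, such that for
each $i=1,\dots,r$ the set
\begin{equation}\label{eq:pattern}
 \{g\in\Gamma:\ e(g\xi^j)\text{ divides }q\text{ for all }j<i,\quad
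 e(g\xi^i)>q\}
\end{equation}
has positive Haar measure.
\end{lemma}

The lemma is proved in Appendix C. To prove Theorem \ref{th:ind}, let $r$ be
the transcendence degree of $E'$ over $\C(x)$. We may assume $r\ge1$. The field
$E'\cap K$ is finite over $\C(x)$, and its normal closure does not depend on
the copy. Let $\Gamma'$ be the subgroup fixing this normal closure. Each
$g\in\Gamma'$ extends to a differential automorphism of $E'K$ that fixes $E'$.
Apply Lemma \ref{lem:ram} to $\Gamma'$ and $r$.

Suppose that a copy of $E$ over $\tau$ is dependent on $E'$. Translating all
the rays by one element of $\Gamma$, we may assume that $\xi^0_n=\tau$. This
does not change the measures of the sets (\ref{eq:pattern}). Put
$t_i=\xi^i_n\in\Gamma'\tau$. Transport the given copy by the automorphisms of
$E'K$, and embed the resulting extensions of $E'K$ in a common field. We obtain
copies $E_i$ over $t_i$, for $0\le i\le r$, each dependent on $E'$.

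If $b$ is the transcendence degree of $E$ over $\C(x)$, then that of
$KE_0\cdots E_r$ over $K$ is at most
\[
 r+(r+1)(b-1)<(r+1)b .
\]
Hence some $E_i$ with $i\ge1$ is dependent on $E_0\cdots E_{i-1}$.

Let $s^q=x-w$, or $s^q=1/x$ if $w=\infty$. Take $\C(X)$ finite and Galois over
$\C(x)$ and containing $s,t_0,\dots,t_r$. The points of $X$ above $w$ have a
common ramification index $e_X$, and Haar measure on $\Gamma$ induces the
uniform distribution on them. Let $\mathcal P$ consist of those points $P$
above $w$ at which all $t_j(P)\notin\Sigma$, the local degree of $f^n$ at
$t_j(P)$ divides $q$ for $j<i$, and the local degree at $t_i(P)$ exceeds $q$.
As $n\to\infty$, the proportion of such points tends to the measure of the set
(\ref{eq:pattern}). For large $n$ it is thus at least some $\eta>0$ that does
not depend on $n$, $i$ or $\tau$.

At $P\in\mathcal P$ the functions $t_0,\dots,t_{i-1}$ are power series in $s$,
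and
\[
 \ord_P\frac{ds}{dt_i}\ge e_X\Bigl(\frac1q-\frac1{q+1}\Bigr).
\]
There are $(\deg x)/e_X$ points above $w$, and $\deg x=p^n\deg t_i$. Theorem
\ref{th:dep} therefore gives $\eta p^n\le\kappa q(q+1)$, which bounds $n$. \qed

The theorem also applies to functional equations that are nonlinear and of any
order.

\begin{corollary}\label{cor:hyper}
Let $f$ be a rational map of degree at least two that is not special, and let
$y$ be a differentially algebraic meromorphic germ at a fixed point of $f$. If
$y,y\circ f,\dots,y\circ f^m$ are algebraically dependent over $\C(x)$ for some
$m$, then $y$ is algebraic.
\end{corollary}

To see this, put $y_i=y\circ f^i$ and take $m$ minimal. If $y$ is
transcendental, then $m\ge1$ and $y_1,\dots,y_m$ are algebraically independent
over $\C(x)$. So $y_0$ is algebraic over $\C(x,y_1,\dots,y_m)$. Composing
repeatedly with $f$ shows that $y_0$ is algebraic over
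$\C(x,y_n,\dots,y_{n+m-1})$ for every $n$. This contradicts Theorem
\ref{th:ind} for the types generated by $y_0$ and by $y_0,\dots,y_{m-1}$.

\section{Reduction to Iterated Integrals}
In this section and the next, $f$ is real and not special, and $\rho$ is a
closed-form invariant probability density. Let $I_1,\dots,I_M$ be the intervals
of analyticity on which $\rho$ is not identically zero. Let $\Phi_j$ be a
primitive of $\rho$ on $I_j$. It is nonconstant and differentially algebraic,
and its germs at all points of $I_j$ generate the same type.

Choose $x_j\in I_j$ outside the forward orbits of $\infty$, of the critical
points, and of the endpoints of the intervals. Let $B_{j,n}$ be the set of
inverse branches $\tau$ of $f^n$ at $x_j$ for which $\tau(x_j)$ lies in one of
the intervals, say in $I_{j(\tau)}$. Integration of the Perron--Frobenius
equation gives an identity of germs at $x_j$,
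\begin{equation}\label{eq:PF}
 \Phi_j=\sum_{\tau\in B_{j,n}}\epsilon_\tau\,\Phi_{j(\tau)}\circ\tau
 +\text{constant},\qquad\epsilon_\tau=\operatorname{sgn}\tau'(x_j).
\end{equation}
We regard $K$ as a subfield of the algebraic closure of the field of
meromorphic germs at $x_j$. By Theorem \ref{th:ind}, for large $n$ the field
generated by $\Phi_j$ and its derivatives is independent of the corresponding
field of each single term on the right. The next lemma exploits this. It is a
form of Abel's method of elimination, familiar from web geometry \cite{webs}.

\begin{lemma}\label{lem:web}
Let $L_0,\dots,L_m$ be finitely generated extensions of $K$ inside a common
field. Suppose that $L_0$ is algebraically disjoint over $K$ from $L_i$ for
each $i\ge1$. Then $W=L_0\cap(L_1+\dots+L_m)$ has finite dimension over $K$.
\end{lemma}

For the proof, let $L=L_0\cdots L_m$. Let $\partial_1,\dots,\partial_r$ be the
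partial derivatives of $L_0$ with respect to a transcendence basis over $K$,
and fix an index $a$. By disjointness, $\partial_a$ extends to a derivation
$D_i$ of $L$ that kills $L_i$.

We construct differential operators $\Delta_i$ on $L$ that kill
$L_1,\dots,L_i$, starting with $\Delta_0=1$. Since $L_i$ is finitely generated,
$\Delta_{i-1}L_i$ lies in the $L_i$-span of a finite subset of $L$. The
Wronskian construction gives a monic operator in $D_i$, with coefficients in
$L$, that kills this subset. This operator is $L_i$-linear, and we let
$\Delta_i$ be its composition with $\Delta_{i-1}$.

The operator $\Delta_m$ kills $W$. On $L_0$ it is a monic operator in
$\partial_a$, of some order $N_a$. Applying an $L_0$-linear projection
$L\to L_0$, we may take its coefficients in $L_0$. Doing this for every $a$, we
find that the restrictions to $W$ of all the operators $\partial^\alpha$ span a
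space of dimension at most $\prod_aN_a$ over $L_0$. The common constants of the
$\partial_a$ form the field $K$. Hence, for $K$-linearly independent
$\phi_l\in W$, the generalized Wronskian matrix $(\partial^\alpha\phi_l)$ has
full rank. So $\dim_KW\le\prod_aN_a$. \qed

All derivatives of Eq.~(\ref{eq:PF}) are relations among the same fields. By
Lemma \ref{lem:web}, the derivatives of $\Phi_j$ span a finite-dimensional
space over $K$. Therefore {\it $\Phi_j$ satisfies a linear differential
equation over $\C(x)$}.

We can now use Picard--Vessiot theory \cite{vdps}. Let $Q_j$ be the
Picard--Vessiot field over $\C(x)$ of such an equation. It is a type, and up to
an isomorphism preserving $\Phi_j$ it is realized by germs at any regular point
in $I_j$. Choose the base points again, so that they also avoid the forward
orbits of the singular points of these equations. Composition with
$\tau\in B_{j,n}$ gives a copy $Q_\tau$ of $Q_{j(\tau)}$ over $\tau$.

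Fix a large $n$, and let $G$ be the Galois group over $K$ of the compositum of
$Q_jK$ and all the $Q_\tau K$. Each of these fields is stable under $G$.
Theorem \ref{th:ind} gives $Q_jK\cap Q_\tau K=K$. Hence the subgroup $G_\tau$
fixing $Q_\tau K$ maps onto $\Gal(Q_jK/K)$. A product
$\prod_{\tau\in B_{j,n}}(g_\tau-1)$ with $g_\tau\in G_\tau$ kills every term on
the right of Eq.~(\ref{eq:PF}), so it kills $\Phi_j$. It follows that there is
a least $k\ge0$ such that
\begin{equation}\label{eq:unip}
 (g_0-1)(g_1-1)\cdots(g_k-1)\Phi_j=0
\end{equation}
for all $j$ and all $g_0,\dots,g_k\in\Gal(Q_jK/K)$.

Equation (\ref{eq:unip}) says that the $\Phi_j$ are iterated integrals with
algebraic coefficients. We only need their leading parts, or symbols
(cf.\ Ref.~\cite{chen}). Put $H=K\,dx/dK$. The map
\[
 (g_1,\dots,g_k)\longmapsto(g_1-1)\cdots(g_k-1)\Phi_j
\]
takes values in a finite-dimensional $\C$-subspace of $K$. It is regular, and
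by Eq.~(\ref{eq:unip}) it is additive in each $g_i$. Every algebraic
homomorphism from the Galois group to $(\C,+)$ has the form
$g\mapsto g\theta-\theta$ with $\theta'\in K$, and it is identified with the
class of $d\theta$ in $H$. So the map defines a tensor
$\Xi_j\in K\otimes_\C H^{\otimes k}$. By the choice of $k$, the $\Xi_j$ are not
all zero.

The symbol is additive, is unchanged when the Picard--Vessiot field is
enlarged, and is compatible with changes of the independent variable. The
isomorphism $Q_{j(\tau)}\to Q_\tau$ extends to the composita with $K$. It then
induces $\sigma_\tau\in\operatorname{Aut}(K/\C)$ with $\sigma_\tau x=\tau$.
Thus Eq.~(\ref{eq:PF}) gives, for every $n$,
\begin{equation}\label{eq:symbol}
 \Xi_j=\sum_{\tau\in B_{j,n}}\epsilon_\tau\,\sigma_\tau\Xi_{j(\tau)} .
\end{equation}
When $k=0$, we take $\Xi_j$ to be the nonzero class of $\Phi_j$ in $K/\C$.

\section{Abundance of Real Preimages}
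Here we deduce from Eq.~(\ref{eq:symbol}) that, for some $j$ and some $c>0$,
\begin{equation}\label{eq:many}
 |B_{j,n}|\ge c\,p^n\qquad\text{for all }n.
\end{equation}

Let $H_0\subset H$ consist of the classes of differentials without residues.
The subspaces $\C\subset K$ and $H_0\subset H$ are stable under
$\operatorname{Aut}(K/\C)$. Treat the tensor factors one at a time. If the
$\Xi_j$ do not all vanish when a factor is replaced by its quotient, make this
replacement. Otherwise they all lie in the tensor product formed with the
subspace. We end with tensors that satisfy Eq.~(\ref{eq:symbol}), are not all
zero, and lie in
\[
 A_0\otimes A_1\otimes\dots\otimes A_k,\qquad
 A_0\in\{K/\C,\ \C\},\quad A_i\in\{H/H_0,\ H_0\}\ \ (i\ge1).
\]
There are three cases.

\medskip\noindent{\it Case 1: $A_0=K/\C$.}
A tensor is then a vector-valued meromorphic function on some compact Riemann
surface, taken modulo constants. Let $|\Xi|$ be the degree of its polar divisor
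divided by $\deg x$. This number does not depend on the surface. It is
subadditive, and it is positive for $\Xi\ne0$. Since $\deg x=p^n\deg\tau$, we
have $|\sigma_\tau\Xi|=p^{-n}|\Xi|$. Take $j$ with $|\Xi_j|$ maximal. Then
Eq.~(\ref{eq:symbol}) gives Eq.~(\ref{eq:many}).

\medskip\noindent{\it Case 2: $A_0=\C$ and all other factors are $H/H_0$.}
Here $k\ge1$. The formula
\[
 \|\eta\|=\frac1{\deg x}\sum_P|\operatorname{Res}_P\eta|
\]
defines a norm on $H/H_0$, again independent of the surface. The map
$\sigma_\tau$ multiplies it by $p^{-n}$, and so multiplies the projective
tensor norm by $p^{-nk}$. Equation (\ref{eq:many}) follows as in Case 1.

\medskip\noindent{\it Case 3: $A_i=H_0$ for some $i\ge1$.}
We show that this cannot occur. Choose $\C(X)$ finite and Galois over $\C(x)$,
so that the $i$th factors of all the $\Xi_j$ lie in the space $V\subset H_0$ of
classes defined on $X$. The dimension of $V$ is twice the genus of $X$.
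Averaging over $\Gamma_X=\Gal(K/\C(X))$ shows that $V$ is the space of
$\Gamma_X$-invariants in $H_0$, and gives a $\Gamma$-equivariant projection
$\pi:H_0\to V$.

The space $\sigma_\tau V$ is the space of invariants of
$\sigma_\tau\Gamma_X\sigma_\tau^{-1}$. This group fixes $\tau$, so it is a
subgroup of $\Gamma$. Therefore $\pi(\sigma_\tau V)\subset V\cap\sigma_\tau V$.

Apply Theorem \ref{th:ind} to the type generated by $\C(X)$ and primitives of a
basis of $V$. A nonzero class in $V\cap\sigma_\tau V$ would give primitives in
copies over $x$ and over $\tau$ that are transcendental over $K$ and differ by
an element of $K$. This is impossible for large $n$. So
$\pi(\sigma_\tau V)=0$. Applying $\pi$ to the $i$th factor of
Eq.~(\ref{eq:symbol}) now gives $\Xi_j=0$ for every $j$, a contradiction.

\medskip
This proves Eq.~(\ref{eq:many}). By Lyubich's theorem \cite{lyubich}, the
uniform measures on $f^{-n}(x_j)$ converge weakly to the measure of maximal
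entropy, which is ergodic and has support $J$. The theorem applies because the
points with finite backward orbit are postcritical, and $x_j$ is not. The
support $\Omega=\bigcup_j\overline{I_j}$ of $\rho(x)dx$ is closed, and
$f(\Omega)\subset\Omega$. By Eq.~(\ref{eq:many}) the limit measure gives
$\Omega$ positive mass, and by ergodicity it gives $\Omega$ full mass. Hence
\begin{equation}\label{eq:real}
 J\subset\Omega\subset\hR .
\end{equation}

\section{Determination of the Densities}
We finish the proof of Theorem \ref{th:main}. The arguments of this section are
classical; see Refs.~\cite{letac,aaronson} for the half-plane and
Ref.~\cite{milnor} for the facts on Fatou sets.

Suppose first that $f$ is not special. By Eq.~(\ref{eq:real}) the Fatou set has
one or two components, each completely invariant under $f^2$. They are not
rotation domains, since $p\ge2$. So every orbit of $f^2$ in the Fatou set
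converges to a fixed point, and by Poincar\'e recurrence $\rho(x)dx$ gives the
Fatou set no mass. Thus $J=\Omega$. A Julia set with finitely many components
is connected, so $J$ is $\hR$ or an interval.

If $f$ is conjugate to a power map or to $\pm T_p$, recurrence again gives
$\Omega\subset J$. Here $J$ is a circle or a circular arc. It contains a real
interval, so it too is $\hR$ or an interval of $\hR$.

In all these cases, let $U$ be the upper half-plane if $J=\hR$, and
$\hC\setminus J$ otherwise. Let $m_z$ be the harmonic measure of $U$ seen from
$z$. The map $f^2$ sends $m_z$ to $m_{f^2(z)}$, and all its orbits in $U$
converge to one point $z_*\in\overline U$. Hence $(f^{2n})_*m_z\to m_{z_*}$
weakly, where $m_{z_*}$ means the point mass if $z_*\in J$. The densities of
the $m_z$ span a dense subspace of $L^1(J)$, because a bounded function with
zero harmonic extension vanishes almost everywhere. So the images of
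$\rho(x)dx$ also converge to $m_{z_*}$. By invariance, $\rho(x)dx=m_{z_*}$ and
$z_*\in U$, and $z_*$ is attracting.

For the half-plane, a real affine map moves $z_*$ to $i$, which gives (i). For
an interval, $z_*\in\hR$ by symmetry. A real M\"obius map moves $z_*$ to
$\infty$ and the endpoints to $\pm1$, which gives (ii). Conversely, if $J$ is
$\hR$ or an interval and $f$ has an attracting cycle, then $z_*\in U$. In this
case $f(z_*)$ is $z_*$ or $\overline{z_*}$, so $m_{z_*}$ is invariant under
$f$.

Finally, let $f$ be a real Latt\`es map, and let $Z$ be its finite set of
postcritical points in $\hR$. If there are none, then $f$ is an expanding
covering of $\hR$, and we let $Z$ consist of a fixed point. Then $f^n$ maps
each component of $\hR\setminus f^{-n}(Z)$ bijectively onto a component of
$\hR\setminus Z$, and multiplies the length (\ref{eq:flat}) by $p^{n/2}$.

Let $V_n$ consist of the functions that are constant multiples of $\lambda_f$
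on each component of $\hR\setminus f^{-n}(Z)$. The union of the $V_n$ is dense
in $L^1(\R)$. The Perron--Frobenius operator does not increase the $L^1$ norm,
and its $n$th power maps $V_n$ into the finite-dimensional space $V_0$. An
invariant density is therefore at distance zero from $V_0$, which gives (iii).
The operator also preserves the simplex of probability densities in $V_0$, so
it has a fixed point there. \qed

\section{Summary of the main results and conclusions}
Among real rational maps of one variable and of degree at least two, a
piecewise analytic and differentially algebraic invariant probability density
occurs only in the three families of Table 1. In particular, every such density
is piecewise algebraic. Allowing higher special functions produces no new
rational generator.

For Monte Carlo computation this means that the sampling laws are rigid, while
the dynamics is not. The Cauchy and arcsine laws are each preserved by
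continuous families of maps of every degree $p\ge2$, and a generator suited to
a given integrand may be sought within these families. A law outside Table 1
that has closed form must be reached by a further change of variable, or by a
generator of another kind. Maps of several variables, and piecewise rational
maps such as the tent and Gauss maps, are not covered here.

The reason for the rigidity is Theorem \ref{th:ind}. Unless $f$ is special, the
inverse branches of $f^n$ are ramified too unequally to be compatible with a
relation among transcendental solutions of fixed differential equations.
Corollary \ref{cor:hyper} shows that this principle is not limited to invariant
densities.

\appendix
\section{Proof of Lemma \ref{lem:fixed}}
We identify $E$ with its copy and write $x$ for $t$. Let $r$ be the
transcendence degree of $E$ over $\C(x)$, and put $\psi=\phi'/\phi$. By
resolution of singularities \cite{hironaka}, there is a smooth projective model
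$Y$ of $E$ with two properties. The function $x$ is a morphism to $\hC$, and
the zeros and poles of the nonzero functions among
\begin{equation}\label{eq:list}
 \phi,\ \psi,\ \psi',\ \dots,\ \psi^{(r-1)}
\end{equation}
lie in a simple normal crossing divisor $B$. Let $\Sigma$ consist of $\infty$
and the critical values of $x$ on the strata of $(Y,B)$, including the open
stratum and the values at zero-dimensional strata. This set is finite.

Let $z=x(\omega)\ne\infty$ and $s=x-z$. Suppose that $v(\phi)\ne0$ at a place
$v$ above $\omega$, normalized by $v(s)=1$. We show that $z\in\Sigma$.

The place $v$ is induced by an embedding of $C$ in the Puiseux field
$\widehat C=\bigcup_eC_0((s^{1/e}))$. The derivations
$\partial_j=\partial/\partial u_j$ act on the coefficients of these series. The
derivation $\theta=s\,d/ds$ of $C$ extends to $\widehat C$ by the formula
\[
 \theta=s\frac{\partial}{\partial s}+\sum_j(\theta u_j)\partial_j .
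\]
Write $o(1)$ for an element of positive valuation. Equation (\ref{eq:adapted})
gives
\begin{equation}\label{eq:theta}
 \theta a=(v(a)+o(1))\,a\qquad(0\ne a\in\widehat C).
\end{equation}
In particular $v(\psi^{(l)})=-l-1$ for all $l\ge0$.

The matrix $A_{lj}=\partial_j(\theta u_l)$ is $o(1)$. The operator
$s\,\partial/\partial s$ is invertible on series of positive valuation, so
successive approximation gives a matrix $S=I+o(1)$ with $\theta S=AS$. The
derivations $D_i=\sum_jS_{ji}\partial_j$ then commute with $d/dx$ and do not
lower valuations. Their restrictions to $E$ span the $\C(x)$-derivations from
$E$ to $\widehat C$.

Put $h_i=D_i\phi/\phi$. Then $v(h_i)\ge0$ and $h_i^{(l)}=D_i\psi^{(l-1)}$ for
$l\ge1$. The $r+1$ differentials $d\phi/\phi,d\psi,\dots,d\psi^{(r-1)}$ are
linearly dependent over $E$ modulo $dx$. Hence all the $h_i$ satisfy one linear
differential equation of order at most $r$. They span a space of dimension
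$k\le r$ over the constants of $\widehat C$.

If some $h=h_i$ is nonzero, apply the operator $\theta-\theta h/h$ to all the
$h_i$. This lowers the dimension by one and preserves nonnegative valuations.
Repeating the step, we obtain an operator
\[
 \mathcal D=\prod_{a=1}^k(\theta-\lambda_a+o(1))
 =\sum_{l=0}^kc_l\,s^l\frac{d^l}{dx^l},\qquad\lambda_a\ge0,\quad v(c_l)\ge0,
\]
that kills every $h_i$. Since $-1-\lambda_a\ne0$, Eq.~(\ref{eq:theta}) shows
that $v(\mathcal D\psi)=-1$. In $\Omega^1_{E/\C}\otimes_E\widehat C$ we have
\[
 (\mathcal D\psi)\,dx=c_0\frac{d\phi}{\phi}
 +\sum_{l=1}^kc_l\,s^l\psi^{(l-1)}\,\frac{d\psi^{(l-1)}}{\psi^{(l-1)}},
\]
because the two sides agree on $d/dx$ and vanish on every $D_i$. The
coefficients on the right are integral. So $dx$ is a combination of the
logarithmic differentials of the functions (\ref{eq:list}), with coefficients
of positive valuation.

These differentials are regular sections of the vector bundle
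$\Omega^1_Y(\log B)$. Therefore $dx$, as a section of this bundle, vanishes at
the centre of $v$ on $Y$. The centre lies in the fibre $x=z$, and it is thus
critical for the restriction of $x$ to its stratum. Hence $z\in\Sigma$. \qed

\section{Proof of Lemma \ref{lem:chart}}
Fix a maximal chain $K=M_0\subset M_1\subset\dots\subset M_q=\overline E$ of
algebraically closed differential subfields. For each step
$M^-=M_{i-1}\subset M=M_i$, fix a transcendence basis $y$ of $M$ over $M^-$.
For each entry $y_j$ fix a nonzero equation
\begin{equation}\label{eq:step}
 \sum_aP_{j,a}(y)\,(y_j')^a=0,\qquad P_{j,a}\in M^-[y].
\end{equation}
These equations have finitely many nonzero coefficients. Take
$\Sigma\ni\infty$ so that Lemma \ref{lem:fixed} applies to each coefficient, in
the type that it generates.

Extend the given embedding of $E$ to $\overline E$. By induction, assume that
the adapted chart $(C,u)$ contains the image of $M^-$. We enlarge it to contain
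the image of $M$.

\medskip\noindent{\it Case 1: $C$ and $M$ are algebraically disjoint over
$M^-$.}
Take the algebraic closure of $CM$, with the basis $(u,y)$. At a place above
$\omega\in\Pi$, the nonzero coefficients in Eq.~(\ref{eq:step}) are units by
Lemma \ref{lem:fixed}. The residues of the $y_j$ are algebraically independent
over $C_0$, which is the residue field of $C$. So each nonzero $P_{j,a}(y)$ is
a unit, and $dy_j/dt$ is integral. This gives Eq.~(\ref{eq:adapted}) with
$s=t-t(\omega)$. If we start from $C=K$, only this case occurs, and the last
assertion of the lemma follows.

\medskip\noindent{\it Case 2: $C$ and $M$ are not algebraically disjoint over
$M^-$.}
We adapt the jet-space argument of Pillay and Ziegler \cite{pillay}. There are
$c_0,\dots,c_l\in C$ that are linearly independent over $M^-$ but not over $M$.
Take $l$ minimal. Then $c_1,\dots,c_l$ are linearly independent over $M$, and
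\[
 c_0+\sum_{a=1}^lm_ac_a=0
\]
with $m_a\in M$, not all in $M^-$. It suffices to find a larger adapted chart
that contains the $m_a$. Indeed, its intersection with $M$ is an algebraically
closed differential field larger than $M^-$, and so it equals $M$.

Let $\mathfrak D$ be the space of derivations of $\mathcal U$ that kill $M$.
Its field of constants is $M$. For each product $\Delta$ of elements of
$\mathfrak D$, including the empty product, we have
\begin{equation}\label{eq:jets}
 \Delta c_0+\sum_{a=1}^lm_a\Delta c_a=0 .
\end{equation}
By the generalized Wronskian criterion, the equations with $\Delta$ of length
at most some $k$ determine the $m_a$ uniquely.

Put $\partial_j=\partial/\partial u_j$. Let $\mathcal J$ be the
$\mathcal U$-vector space of maps $C\to\mathcal U$ with basis
$\partial^\alpha$, $|\alpha|\le k$. The restrictions to $C$ of the products
$\Delta$ of length at most $k$ span a subspace $\mathcal N\subset\mathcal J$.
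The commutator $\nabla\Delta=[d/dx,\Delta]$ is a connection on $\mathcal J$. It
preserves $\mathcal N$, because $M$ is a differential field. The entries of its
matrix $A$ in the basis $\partial^\alpha$ are integer combinations of the
elements $\partial^\beta(du_j/dx)\in C$.

Enlarge $\mathcal U$ by adjoining a matrix $S$ of indeterminates with
$dS/dx=-AS$, and extend scalars. The columns of $S$ form a horizontal basis of
$\mathcal J$. In this basis $\mathcal N$ is stable under differentiation of
coordinates, so its reduced echelon basis has constant entries. Thus
$\mathcal N$ has a basis defined over $C(S,b)$, where $b$ is a finite set of
constants. By Eq.~(\ref{eq:jets}), all the $m_a$ lie in $C(S,b)$.

Take the algebraic closure of $C(S,b)$. As its basis take $u$, the entries of
$S$, and a maximal subset of $b$ that is algebraically independent over $C(S)$.
It remains to check Eq.~(\ref{eq:adapted}) for the new coordinates. With
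$\theta=s\,d/ds$, we have $\theta b=0$ and $\theta S=-(\theta x)AS$. The
entries of $(\theta x)A$ are integer combinations of the
$\partial^\beta(\theta u_j)$. These have positive valuation, since the
$\partial_j$ act on Puiseux coefficients. The entries of $S$ are units at every
place of the new chart. So the new chart is adapted. \qed

\section{Proof of Lemma \ref{lem:ram}}
Put $D=[\Gamma:\Gamma']$. The $\Gamma'$-orbits of rays are open and have
measure at least $1/D$. If $\xi$ lies in an orbit $O$ and $g$ is uniform in
$\Gamma'$, then $g\xi$ is uniform in $O$.

\medskip\noindent{\it Case 1: the postcritical set is infinite, or some
periodic critical point has an infinite backward orbit.}
We first find $w$ and $q$ with
\begin{equation}\label{eq:rare}
 \mu(e>q)>0,\qquad\mu(e\text{ does not divide }q)<\frac1{rD}.
\end{equation}
At a periodic critical point $w$ with infinite backward orbit, $e$ is almost
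surely finite but unbounded. So a large factorial $q$ will do.

If instead some critical point has an infinite forward orbit, take $q=1$ and
let $w$ move far along this orbit. Then $w$ is not preperiodic, so each
critical point occurs at most once in its tree of preimages. The least depth
$l$ at which a critical point occurs tends to infinity. There are at most
$2p-2$ critical points, and hence
\[
 0<\mu(e>1)\le(2p-2)\,p^{2p-2}\,p^{-l}\longrightarrow0 .
\]

Given Eq.~(\ref{eq:rare}), take an orbit $O$ that meets $\{e>q\}$ in positive
measure, and any $\xi^0\in O$. Suppose that $\xi^0,\dots,\xi^{i-1}\in O$ have
been chosen, with $i\le r$. By Eq.~(\ref{eq:rare}), the set of $g\in\Gamma'$
for which all the $e(g\xi^j)$ divide $q$ has positive measure. By Fubini's
theorem, there is $\xi^i\in O$ such that $e(g\xi^i)>q$ on a subset of positive
measure.

\medskip\noindent{\it Case 2: the postcritical set is finite, and every
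periodic critical point has a finite backward orbit.}
We claim that $e$ is not almost surely constant for some periodic $w$ with
infinite backward orbit. Suppose otherwise. Every postcritical point with
infinite backward orbit is reached with positive probability by the chain
started at such a $w$. Outside the postcritical set we have $e=1$. So for every
starting point $z$ with infinite backward orbit, $e$ is almost surely a
constant $\nu(z)$, and
\[
 \nu(f(z))=\nu(z)\deg_zf .
\]
The existence of such a function, equal to $1$ outside a finite set,
characterizes the special maps \cite[Section 4]{lattes}. This proves the claim.

Fix such a $w$. Let $q$ be the least value that $e$ takes with positive
probability, and put $A=\{e=q\}$. Then $0<\mu(A)<1$, and $e>q$ almost
everywhere outside $A$. Take a ray $\xi^*$ whose values at $\omega$ stay in the
cycle of $w$, and put $O=\Gamma'\xi^*$.

The cycle contains no critical point. Hence, if $l$ is a multiple of its
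period, the conditional law of $e$ given $\xi_l=\xi^*_l$ is the law of $e$. So
$A$ and its complement both have positive measure in every neighbourhood of
$\xi^*$. The orbits of an open subgroup are open. Therefore no open subgroup of
$\Gamma'$ preserves $A\cap O$ modulo null sets.

Take any $\xi^0\in O$. We choose the other rays so that each set
\[
 G_i=\{g\in\Gamma':\ g\xi^0,\dots,g\xi^i\in A\}
\]
has positive measure, smaller than that of $G_{i-1}$. The set $G_0$ has
positive measure. Suppose that $G_{i-1}$ has positive measure and that no
suitable $\xi^i$ exists. Then, for every $\xi\in O$, the function
$g\mapsto1_A(g\xi)$ is almost everywhere constant on $G_{i-1}$. By Fubini's
theorem, $g^{-1}A\cap O$ is the same set modulo null sets for almost all
$g\in G_{i-1}$. The stabilizer of $A\cap O$ in $\Gamma'$ is then a closed
subgroup of positive measure, and hence is open. This is a contradiction, so
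the rays can be chosen.

Up to a null set, $G_{i-1}\setminus G_i$ is contained in the set
(\ref{eq:pattern}), and it has positive measure. \qed

\clearpage
\begin{center}
{\bf Table 1: Real rational maps of degree $p\ge2$ with a closed-form invariant
probability density, up to real M\"obius conjugacy}\\[0.3cm]
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}
\hline\hline
{\bf Julia set} & {\bf Map $f$} & {\bf Density $\rho(x)$}\\ \hline
$\hR$ & $\dfrac{\pm f(x)-i}{\pm f(x)+i}=B\Bigl(\dfrac{x-i}{x+i}\Bigr)$ &
$\dfrac1{\pi(1+x^2)}$\\ \hline
$[-1,1]$ & $f\Bigl(\dfrac{z+z^{-1}}2\Bigr)=\dfrac{B(z)+B(z)^{-1}}2$, \ $B$ real &
$\dfrac1{\pi\sqrt{1-x^2}}$\\ \hline
$\hC$ & real Latt\`es map & step function $\times\ \lambda_f(x)$\\ \hline
\end{tabular}\\[0.3cm]
Here $B$ is a finite Blaschke product of degree $p$ with $B(0)=0$.
\end{center}
\end{document}
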